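# IMPLICIT B-DIFFERENTIABILITY IN THE PLANAR MOSOLOV PROBLEM WITH LOADS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that regular solutions of polyhedral generalized equations can be differentiated implicitly in the sense of Bouligand. We prove such a theorem for Mosolov's problem, the variational inequality of Bingham pipe flow, on any bounded planar open set with finitely many holes. We assume that the load has locally bounded variation, and we assume nothing about the solution or its rigid zones. The solution map from $H^{-1}$ to $H_0^1$ is then directionally differentiable, and it is B-differentiable for perturbations in $L^2$. If the load is constant and there are no holes, the derivative is linear. In optimal control with unconstrained distributed controls and a positive quadratic control cost, our hypothesis holds at every local minimizer, and strong stationarity follows. The hypothesis cannot be omitted: on a disc, directional differentiability fails at a load belonging to $L^q\cap W^{s,1}$ for all $q<\infty$ and $s<1$.

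AMS (MOS) Subject Classifications: 49J40, 49J52, 49K40, 90C31, 76A05

Key Words: Generalized equations, Bouligand derivative, variational inequalities of the second kind, Bingham fluid, strong stationarity

## SIGNIFICANCE AND EXPLANATION

Materials such as mud and fresh concrete deform only where the stress exceeds a threshold, and elsewhere they move rigidly. To design or control such a flow in a pipe, one needs its first-order response to a change in the data. A formula for this response was known, but its justification required information about the rigid zones, which are part of the unknown. We justify the formula from the data alone, and we show that for sufficiently rough data a first-order response need not exist.

---

**1. Introduction.** Our subject is the generalized equation

$$0\in f(p,u)+\partial j(u),\qquad j(u)=\int_\Omega|\nabla u|\,dx. \tag{1.1}$$

Throughout, $\Omega$ is a bounded open subset of $\mathbb R^2$ whose complement has finitely many components. The unknown $u$ lies in $X=H_0^1(\Omega)$, normed by $\|u\|=\|\nabla u\|_{L^2}$. The function $f$ has values in $X^*$, and the parameter $p$ belongs to a normed space $P$. In the basic case $f=-\Delta u-\ell$, relation (1.1) says that $u$ minimizes

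$$\tfrac12\|u\|^2+j(u)-\langle\ell,u\rangle . \tag{1.2}$$

We denote the minimizer by $S(\ell)$. This is Mosolov's problem [11, 14]: $S(\ell)$ is the velocity of a Bingham fluid in a pipe of cross-section $\Omega$ under the load $\ell$, with viscosity and yield stress scaled to one. The set where $\nabla u=0$ is the rigid zone.

Robinson proved that a regular solution of a generalized equation is a Lipschitzian function of the parameter [15]. For normal cones to polyhedral sets in $\mathbb R^n$, he then showed that this function has a Bouligand derivative (B-derivative), obtained by solving a linearized generalized equation [16, Th. 3.2]. Mignot [13] and Haraux [12] obtained directional derivatives for polyhedric sets in Hilbert space. The dual of (1.2) is a problem of the same form, namely projection in $X^*$ onto $\{\operatorname{div}z:|z|\le1\}$. This set is curved, however, and its curvature enters the derivative through the coefficient $1/|\nabla u|$, which blows up at the rigid zone.

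Do [9] and Christof and Wachsmuth [6] showed that differentiability in such problems is equivalent to twice epi-differentiability of $j$, a property that has to be verified separately. De los Reyes [7] proved B-differentiability for discretizations of (1.2). De los Reyes and Meyer [8] treated $\int|u|$ in place of $j$, under assumptions on the active set. The work closest to ours is that of Christof [4, Ch. 5]; see also [5]. He found the linearization of (1.2) and justified it by a density argument, under hypotheses on the smoothness of the solution and on the geometry of its rigid zone and of the nearby level lines. To our knowledge, no general condition on the data was known to suffice, nor was it known whether $S$ is directionally differentiable at every load in $L^2$.

We address both questions. First, we show that Robinson's implicit differentiation is valid for (1.2) whenever $\ell$ has locally bounded variation, with no hypothesis on the solution. Theorem 4.2 states this for regular solutions of (1.1). It implies that the classical pipe flow, with constant load and simply connected cross-section, is Fréchet differentiable under perturbations in $L^2$. It also removes the structural assumptions from the strong stationarity conditions for unconstrained distributed control with quadratic control cost. Second, we construct a load in $L^q\cap W^{s,1}$, for all $q<\infty$ and $s<1$, at which $S$ is not directionally differentiable. We do not decide what happens for general bounded loads, or in higher dimensions.

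Section 2 recalls the linearized problem and the elementary facts about it. Section 3 proves the density theorem on which the positive results rest. Section 4 contains the implicit-function theorem and its consequences, and Section 5 contains the counterexample.

**2. Review of second-order difference quotients.** The material of this section is essentially known [4, 9]. We include the short proofs.

A Lipschitzian function $F$ between normed spaces has the B-derivative $DF(p_0)$ at $p_0$ if $DF(p_0)$ is positively homogeneous and $F(p_0+w)=F(p_0)+DF(p_0)(w)+o(\|w\|)$.

Fix $\ell\in X^*$. One has $u=S(\ell)$ exactly when there is a measurable vector field $z$ with

$$-\operatorname{div}(\nabla u+z)=\ell,\qquad |z|\le1,\qquad z\cdot\nabla u=|\nabla u|. \tag{2.1}$$

Put $\omega=|\nabla u|$, $\Omega_0=\{\omega=0\}$ and $\Omega_+=\{\omega>0\}$. On $\Omega_+$ we have $z=\nabla u/\omega$. There we let $\tau$ be the rotation of $z$ through a right angle, and we write $\partial_\tau v=\tau\cdot\nabla v$. For $v\in X$ and $t>0$ define

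$$J(v)=\int_\Omega(|\nabla v|-z\cdot\nabla v),\qquad Q_t(v)=t^{-2}J(u+tv).$$

The integrand of $J$ is nonnegative, and $J(u)=0$. For $g\in X^*$, the quotient $v_t=(S(\ell+tg)-u)/t$ minimizes

$$\tfrac12\|v\|^2+Q_t(v)-\langle g,v\rangle . \tag{2.2}$$

Testing its optimality condition with $0$ gives

$$\|v_t\|^2+Q_t(v_t)\le\langle g,v_t\rangle . \tag{2.3}$$

In particular, $S$ is nonexpansive from $X^*$ to $X$.

Let $C$ be the convex cone of those $v\in X$ for which

$$\int_{\Omega_+}\frac{(\partial_\tau v)^2}{\omega}<\infty,\qquad |\nabla v|=z\cdot\nabla v\ \text{ a.e. on }\Omega_0 .$$

The second condition says that $j'(u;v)=\langle\ell+\Delta u,v\rangle$, so it does not depend on the choice of $z$. Set

$$Q(v)=\frac12\int_{\Omega_+}\frac{(\partial_\tau v)^2}{\omega}\quad(v\in C),\qquad Q(v)=+\infty\quad(v\notin C).$$

Finally, let $C_0$ consist of those $v\in C$ whose gradient vanishes a.e. on $\{0<\omega<\varepsilon\}$ for some $\varepsilon>0$.

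**PROPOSITION 2.1:** *If $t_i\downarrow0$ and $v_i\to v$ weakly in $X$, then $\liminf Q_{t_i}(v_i)\ge Q(v)$. If $v\in C_0$, then $Q_t(v)\to Q(v)$ as $t\downarrow0$.*

Proof: For the first statement we may suppose that $Q_{t_i}(v_i)$ is bounded. Then $\int_{\Omega_0}(|\nabla v_i|-z\cdot\nabla v_i)=O(t_i)$, and weak lower semicontinuity gives $|\nabla v|=z\cdot\nabla v$ a.e. on $\Omega_0$. On $\Omega_+$, take a bounded measurable function $\lambda$ and estimate the length of $\nabla(u+t_iv_i)$ from below by its component along $\cos(t_i\lambda)z+\sin(t_i\lambda)\tau$. This gives

$$\liminf Q_{t_i}(v_i)\ge\int_{\Omega_+}\left(\lambda\,\partial_\tau v-\tfrac12\lambda^2\omega\right).$$

Now let $\lambda$ run through the truncations of $\partial_\tau v/\omega$.

For vectors $a\ne0$ and $b$ one has

$$0\le|a+b|-\frac a{|a|}\cdot(a+b)\le\min\left\{2|b|,\frac{|b|^2}{2|a|}\right\}. \tag{2.4}$$

If $v\in C_0$, the integrand of $Q_t(v)$ vanishes on $\{\omega<\varepsilon\}$. Elsewhere it tends to $(\partial_\tau v)^2/(2\omega)$, and by (2.4) it is at most $|\nabla v|^2/(2\varepsilon)$. Dominated convergence finishes the proof.

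**3. A density theorem.** To close the gap between the two parts of Proposition 2.1, we must approximate elements of $C$ by elements of $C_0$. Multiplying $\nabla v$ by a cutoff function of $\omega$ produces a field with the right support, but that field is not a gradient. The first proposition below will show that its curl is small in $L^1$. The second shows that in the plane such a curl can be removed without changing the direction of the field.

We say that $\ell\in X^*$ is *locally BV* if, as a distribution on $\Omega$, it is a function of locally bounded variation. In the plane this implies $\ell\in L^2_{\rm loc}$. For a vector field $e$, let

$$|e|_*^2=|e|^2+\frac{(\tau\cdot e)^2}{\omega}\ \text{ on }\Omega_+,\qquad |e|_*=|e|\ \text{ elsewhere},\qquad \|e\|_*^2=\int|e|_*^2 .$$

The letter $c$ denotes positive constants that may change from line to line.

The $H^2$ regularity in the next proposition goes back to Brézis [2]. The estimate combines Bernstein's differential inequality with a truncation like the one Caffarelli used for the obstacle problem [3]. The singular coefficient requires an additional device, the identity (3.4).

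**PROPOSITION 3.1:** *Let $\ell$ be locally BV. Then $u\in H^2_{\rm loc}(\Omega)$, and for each compact $K\subset\Omega$ there is a constant $c$ such that*

$$\int_{K\cap\{0<\omega<\varepsilon\}}|\nabla\omega|_*^2\le c\,\varepsilon\qquad\text{for all }\varepsilon>0. \tag{3.1}$$

Proof: Choose open sets with $K\subset U\Subset U'\Subset\Omega$, and $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\overline{U'}$. Let $\ell_\delta$ be the sum of $(1-\zeta)\ell$ and a mollification of $\zeta\ell$. Then $\ell_\delta\to\ell$ in $X^*$ as $\delta\downarrow0$. On $U'$ the $\ell_\delta$ are smooth, and they are bounded in $L^2\cap W^{1,1}$.

Let $u_\delta$ minimize $\frac12\|v\|^2+\int(\delta^2+|\nabla v|^2)^{1/2}-\langle\ell_\delta,v\rangle$ on $X$. Strong convexity gives $u_\delta\to u$ in $X$. The integrand is smooth, with bounded and uniformly positive Hessian, so classical interior regularity makes $u_\delta$ smooth in $U'$. Suppressing $\delta$, write

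$$w=(\delta^2+|\nabla u_\delta|^2)^{1/2},\qquad n=\frac{\nabla u_\delta}{w},\qquad M=\frac{I-n\otimes n}{w},\qquad A=I+M,$$

and let $H$ be the Hessian of $u_\delta$. The matrix $M$ is positive semidefinite. We have $\nabla w=Hn$, and the Jacobian of $n$ is $MH$. The Euler equation and its derivatives are

$$-\Delta u_\delta-\operatorname{div}n=\ell_\delta,\qquad-\operatorname{div}(A\nabla\partial_ku_\delta)=\partial_k\ell_\delta . \tag{3.2}$$

Test the second equation with $\eta^2\partial_ku_\delta$, where $\eta\in C_c^\infty(U')$, sum over $k$, and move the derivative off $\ell_\delta$. Since $A\ge I$ and $|A||\nabla u_\delta|^2\le|\nabla u_\delta|^2+|\nabla u_\delta|$, Young's inequality bounds $\int\eta^2|H|^2$ independently of $\delta$. Hence $H$, $\nabla w$ and $\operatorname{div}n$ are bounded in $L^2(U)$. It follows that $u\in H^2(U)$ and that $\nabla w\to\nabla\omega$ weakly in $L^2(U)$.

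From (3.2) and $\nabla w=\sum_k n_k\nabla\partial_ku_\delta$ we obtain

$$-\operatorname{div}(A\nabla w)=n\cdot\nabla\ell_\delta-\operatorname{tr}(AHMH)\le|\nabla\ell_\delta| .$$

Now take $\eta\in C_c^\infty(U)$ with $\eta\ge0$ and $\eta=1$ on $K$. Testing with $\eta\min(w,\varepsilon)$ gives

$$\int_{\{w<\varepsilon\}}\eta\,A\nabla w\cdot\nabla w\le\varepsilon\int\bigl(\eta|\nabla\ell_\delta|+|\nabla w||\nabla\eta|\bigr)-\int\min(w,\varepsilon)\,M\nabla w\cdot\nabla\eta . \tag{3.3}$$

The first term on the right is at most $c\varepsilon$. For the second, define $\beta(s)=s+s\log(\varepsilon/s)$ for $0<s\le\varepsilon$, and $\beta(s)=\varepsilon$ for $s\ge\varepsilon$. This function is $C^1$, with $0<\beta\le\varepsilon$ and $\beta(s)-s\beta'(s)=\min(s,\varepsilon)$. Because $(n\cdot\nabla)n=MHn=M\nabla w$ and $I-n\otimes n=wM$, the product rule gives

$$\min(w,\varepsilon)\,M\nabla w=\operatorname{div}\bigl[\beta(w)(n\otimes n-I)\bigr]-\beta(w)(\operatorname{div}n)\,n . \tag{3.4}$$

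One integration by parts now bounds the last term of (3.3) by $c\varepsilon\int(|D^2\eta|+|\nabla\eta||\operatorname{div}n|)$. Thus the left side of (3.3) is at most $c\varepsilon$, with $c$ independent of $\delta$ and $\varepsilon$.

Pass to a sequence along which $\nabla u_\delta\to\nabla u$ a.e. For $\kappa>0$, let $E$ be a measurable subset of $K\cap\{\kappa<\omega<\varepsilon-\kappa\}$ on which the convergence is uniform. On $E$ we eventually have $w<\varepsilon$, and $A$ tends uniformly to $I+\tau\otimes\tau/\omega$. Weak lower semicontinuity yields $\int_E|\nabla\omega|_*^2\le c\varepsilon$. By Egorov's theorem such sets exhaust $K\cap\{0<\omega<\varepsilon\}$ up to a null set, which proves (3.1).

The next proposition does not involve the equation. It rests on a property of Sard type. Such a property also governs uniqueness for planar transport equations [1].

**PROPOSITION 3.2:** *Let $h$ and $\chi_1,\chi_2,\dots$ be compactly supported functions in $H^1(\mathbb R^2)$, with $0\le\chi_i\le1$ and*

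$$\sigma_i:=\int|\det(\nabla\chi_i,\nabla h)|\to0 .$$

*Then there are measurable functions $\theta_i:\mathbb R^2\to[0,1]$ such that $\theta_i\nabla h$ is curl-free on $\mathbb R^2$, $\theta_i=0$ a.e. on $\{\chi_i=0\}$, and*

$$\int_{\{\chi_i=1\}}(1-\theta_i)|\nabla h|\to0 .$$

Proof: Let $L(s)$ be the perimeter of $\{h>s\}$. The coarea formula shows that $L\in L^1(\mathbb R)$. Therefore $m(\sigma):=\sup\{\int_NL:|N|\le\sigma\}$ tends to $0$ with $\sigma$.

Fix $i$, and write $\chi=\chi_i$ and $\sigma=\sigma_i+1/i$. Let $h^\nu$ and $\chi^\nu$ be mollifications converging to $h$ and $\chi$ in $H^1$ and a.e. Let $L^\nu(s)$ be the perimeter of $\{h^\nu>s\}$. Lower semicontinuity of the perimeter gives $\liminf L^\nu\ge L$ a.e., and the coarea formula gives $\int L^\nu\to\int L$. Together these imply that $L^\nu\to L$ in $L^1$.

For large $\nu$ we have $\int|\det(\nabla\chi^\nu,\nabla h^\nu)|<\sigma$. This integral equals the integral over $s$ of the variation of $h^\nu$ along $\{\chi^\nu=s\}$. By Sard's theorem there is thus a regular value $s_\nu\in(\frac13,\frac23)$ of $\chi^\nu$ for which that variation is less than $3\sigma$. The set $\Gamma=\{\chi^\nu=s_\nu\}$ is a finite union of closed curves. Hence $h^\nu(\Gamma)$ lies in a finite union $N_\nu$ of open intervals with $|N_\nu|<3\sigma$.

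Let $\phi$ be a Lipschitzian function with derivative $0$ on $N_\nu$ and $1$ a.e. elsewhere. Let $\theta^\nu$ be the indicator function of $\{\chi^\nu>s_\nu,\ h^\nu\notin N_\nu\}$. Since $\phi(h^\nu)$ is locally constant near $\Gamma$, every point of the plane has a neighborhood on which $\theta^\nu\nabla h^\nu$ equals either $\nabla[\phi(h^\nu)]$ or $0$. So this field is curl-free.

Let $\theta_i$ be a weak-$*$ cluster point of $(\theta^\nu)$ in $L^\infty$. Then $\theta_i\nabla h$ is curl-free, because $\nabla h^\nu\to\nabla h$ strongly. On $\{\chi=0\}$ we have $\theta^\nu\to0$ a.e., so $\theta_i=0$ there. Finally,

$$\int_{\{\chi=1\}}(1-\theta^\nu)|\nabla h^\nu|\le\int_{\{\chi=1,\ \chi^\nu\le2/3\}}|\nabla h^\nu|+\int_{N_\nu}L^\nu\le m(3\sigma)+o(1).$$

Hence $\int_{\{\chi_i=1\}}(1-\theta_i)|\nabla h|\le m(3\sigma_i+3/i)$, and the proposition follows.

**PROPOSITION 3.3:** *Let $\ell$ be locally BV and let $v\in C$. Then there are $v_i\in C_0$ with $\|\nabla v_i-\nabla v\|_*\to0$, so that $v_i\to v$ in $X$ and $Q(v_i)\to Q(v)$. If $\mathbb R^2\setminus\Omega$ is connected, then in addition $1_{\Omega_+}\nabla v$ is the gradient of an element of $X$.*

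Proof: Extend the elements of $X$ by zero. Let $G$ be the space of curl-free $L^2$ fields on $\mathbb R^2$ with compact support in $\Omega$. Each of them is the gradient of a unique compactly supported $h\in H^1(\mathbb R^2)$. This $h$ is constant near each component of $\mathbb R^2\setminus\Omega$, and it belongs to $X$ if all these constants are zero. Consequently $\nabla X$ has finite codimension in $G+\nabla X$, and the latter space is closed in $L^2$. If the complement of $\Omega$ is connected, then $G\subset\nabla X$.

Let $G_+$ be the subspace of fields in $G$ that vanish a.e. on $\{\omega<\varepsilon\}$ for some $\varepsilon>0$. We claim that

$$e:=1_{\Omega_+}\nabla v\ \text{ is a }\|\cdot\|_*\text{-limit of elements of }G_+ . \tag{3.5}$$

We shall twice use the following consequence of dominated convergence. If $\|b\|_*<\infty$, $|\theta_i|\le1$ and $\theta_ib\to0$ in $L^1$, then $\|\theta_ib\|_*\to0$.

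First we move away from the boundary. Choose $\varphi_i\in C_c^\infty(\Omega)$ with $\|\varphi_i-v\|\le i^{-2}$, and put $\chi_i=\min(1,i|\varphi_i|)$. Then

$$\int|\det(\nabla\chi_i,\nabla v)|\le i\int|\det(\nabla\varphi_i-\nabla v,\nabla v)|\le\|v\|/i .$$

At almost every point where $v\ne0$ we eventually have $\chi_i=1$, while $\nabla v=0$ a.e. on $\{v=0\}$. Proposition 3.2 therefore provides functions $\theta_i$ with

$$0\le\theta_i\le1,\qquad\theta_i\nabla v\in G,\qquad\|\theta_i\nabla v-\nabla v\|_*\to0 . \tag{3.6}$$

It thus suffices to prove (3.5) with $\nabla v$ replaced by a field $\nabla h\in G$ of finite norm $\|\nabla h\|_*$.

Let $K$ be the support of $\nabla h$, and take $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $K$. Define $\chi_\varepsilon=\zeta\min\{1,(\omega/\varepsilon-1)_+\}$, which lies in $H^1$ by Proposition 3.1. Computing the determinant in the frame $(z,\tau)$ and applying the Cauchy–Schwarz inequality, we find that on $\Omega_+$

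$$|\det(\nabla\omega,\nabla h)|\le\sqrt\omega\,|\nabla\omega|_*\,|\nabla h|_* .$$

With (3.1) this gives

$$\int|\det(\nabla\chi_\varepsilon,\nabla h)|\le\frac1\varepsilon\,\sqrt{2\varepsilon}\,\sqrt{2c\varepsilon}\;\bigl\|1_{\{\varepsilon<\omega<2\varepsilon\}}\nabla h\bigr\|_* .$$

The powers of $\varepsilon$ cancel, and the last factor tends to $0$. Applying Proposition 3.2 along a sequence $\varepsilon\downarrow0$, we obtain fields $\theta_\varepsilon\nabla h\in G_+$. Since $\chi_\varepsilon=1$ on $K\cap\{\omega\ge2\varepsilon\}$, they converge to $1_{\Omega_+}\nabla h$ in $L^1$, and hence in $\|\cdot\|_*$. This proves (3.5), and with it the last assertion of the proposition.

It remains to restore the boundary values on the holes. Take $e_i\in G_+$ with $\|e_i-e\|_*\to0$. Let $\Lambda$ be the quotient map from $G+\nabla X$ onto $(G+\nabla X)/\nabla X$. The finite-dimensional space $\Lambda G_+$ is closed, so it contains $\Lambda e$. Choose a linear right inverse $R:\Lambda G_+\to G_+$ of $\Lambda$, and put $e_i'=e_i+R\Lambda(e-e_i)$. Then $\|e_i'-e\|_*\to0$ and $e_i'-e\in\nabla X$. The functions $v_i\in X$ defined by

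$$\nabla v_i=\nabla v+e_i'-e=1_{\Omega_0}\nabla v+e_i'$$

belong to $C_0$ and converge as required.

**4. Differentiation of the implicit function.** Propositions 2.1 and 3.3 say that $j$ is twice epi-differentiable at $u$ for the subgradient $\ell+\Delta u$. The passage from this fact to derivatives of solutions follows the pattern of [6, 9, 16].

Let $B:X\to X^*$ be the sum of a bounded coercive linear operator and a compact linear operator. We compare the relations

$$y\in Bv+\partial Q_t(v) \tag{4.1}$$

with their formal limit

$$y\in Bv+\partial Q(v). \tag{4.2}$$

**PROPOSITION 4.1:** *Let $\ell$ be locally BV and let $t_i\downarrow0$. If $(t_i,y_i,v_i)$ satisfy (4.1), $y_i\to y$, and $(v_i)$ is bounded, then a subsequence of $(v_i)$ converges strongly to a solution of (4.2). Conversely, each pair $(y,v)$ satisfying (4.2) is the strong limit of pairs $(y_i,v_i)$ satisfying (4.1) with $t=t_i$.*

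Proof: Pass to a subsequence with weak limit $v$, and put $d=\limsup\langle B(v_i-v),v_i-v\rangle$. The assumption on $B$ gives $d\ge c\limsup\|v_i-v\|^2$. For $h\in C_0$ we have

$$\langle Bv_i,v_i\rangle+Q_{t_i}(v_i)\le\langle Bv_i,h\rangle+\langle y_i,v_i-h\rangle+Q_{t_i}(h).$$

Proposition 2.1 then yields

$$d+Q(v)\le\langle Bv-y,h-v\rangle+Q(h).$$

In particular $v\in C$. By Proposition 3.3 the inequality holds for all $h\in C$. The choice $h=v$ shows that $d=0$, so the convergence is strong. The inequality itself is then (4.2).

For the converse, put $g=y-Bv-\Delta v$. Then $v$ solves $g\in-\Delta v+\partial Q(v)$, and by strict convexity it is the only solution. The quotients $v_i=(S(\ell+t_ig)-u)/t_i$ are bounded and minimize (2.2), so the first part, applied to $-\Delta$, shows that $v_i\to v$. They satisfy (4.1) with $y_i=g+\Delta v_i+Bv_i$, which tends to $y$. This completes the proof.

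Following [15, 16], we call a solution $u_0$ of (1.1) at $p_0$ *regular* if

$$y\in f(p_0,u_0)+f_u(p_0,u_0)(u-u_0)+\partial j(u) \tag{4.3}$$

has, for each $y$ near $0$, exactly one solution in a fixed neighborhood of $u_0$, and this solution is Lipschitzian in $y$. Note that $u_0=S(\ell_0)$ for the effective load

$$\ell_0=-\Delta u_0-f(p_0,u_0).$$

In the main theorem, $Q$ is the functional associated with $\ell_0$.

**THEOREM 4.2:** *Let $f$ be a Lipschitzian function from a neighborhood of $(p_0,u_0)$ in $P\times X$ to $X^*$. Assume that:*

*a. The partial Fréchet derivative $f_u$ exists near $(p_0,u_0)$ and is continuous at that point, and $B=f_u(p_0,u_0)$ is the sum of a coercive and a compact operator.*

*b. The function $f(\cdot,u_0)$ has a B-derivative $D_pf$ at $p_0$.*

*c. The point $u_0$ is a regular solution of (1.1) at $p_0$.*

*d. The effective load $\ell_0$ is locally BV.*

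*Then (1.1) defines near $p_0$ a locally unique Lipschitzian function $u(p)$ with $u(p_0)=u_0$. For each $w\in P$ the generalized equation*

$$0\in Bv+D_pf(w)+\partial Q(v) \tag{4.4}$$

*has exactly one solution $v(w)$, and*

$$\bigl(u(p_0+tw)-u_0\bigr)/t\to v(w)\quad\text{in }X\text{ as }t\downarrow0 .$$

*The convergence is uniform on every bounded set $W\subset P$ for which $D_pf(W)$ is relatively compact in $X^*$. If the unit ball is such a set, as it is when $P$ has finite dimension, then $v(\cdot)$ is the B-derivative of $u(\cdot)$ at $p_0$.*

Proof: The first assertion is Robinson's theorem [15, Th. 2.1, Cor. 2.2]. Its contraction argument uses no special property of the multivalued term; see [10, Ch. 5] for the general statement.

Since $\partial Q_t(v)=t^{-1}[\partial j(u_0+tv)+f(p_0,u_0)]$, the pair $(y,v)$ satisfies (4.1) exactly when $(ty,u_0+tv)$ satisfies (4.3). Let $\lambda$ be the Lipschitz modulus in the definition of regularity. For fixed $y$ and small $t$, (4.1) has a solution of norm at most $\lambda\|y\|$. By Proposition 4.1, (4.2) is therefore solvable for every $y$.

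Suppose that $(y,v)$ and $(y',v')$ both satisfy (4.2). Approximate them as in the converse part of Proposition 4.1, using the same sequence $t_i$. For large $i$ regularity gives $\|v_i-v_i'\|\le\lambda\|y_i-y_i'\|$, and therefore $\|v-v'\|\le\lambda\|y-y'\|$. So (4.2) defines a Lipschitzian function $V$ on $X^*$, and $v(w)=V(-D_pf(w))$.

Now let $t_i\downarrow0$ and $w_i\in W$. After passing to a subsequence, we may suppose that $-D_pf(w_i)$ tends to some $y$. The quotients $v_i=(u(p_0+t_iw_i)-u_0)/t_i$ are bounded. As in [16, Prop. 2.1], hypotheses a and b and the mean value inequality give

$$f(p_0+t_iw_i,u_0+t_iv_i)=f(p_0,u_0)+t_iD_pf(w_i)+t_iBv_i+o(t_i).$$

Thus $v_i$ satisfies (4.1) with $t=t_i$ and some $y_i\to y$. By Proposition 4.1, a further subsequence of $(v_i)$ converges to $V(y)$, which is also the limit of $v(w_i)$. Since the original sequences were arbitrary, the convergence is uniform on $W$. Every singleton is an admissible $W$, so Theorem 4.2 is proved.

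For $f(p,u)=-\Delta u-\ell-p$, hypotheses a, b and c always hold. Hence, if $\ell$ is locally BV, $S$ has a derivative $S'(\ell;g)$ in every direction $g\in X^*$. It is the minimizer over $C$ of $\frac12a(v,v)-\langle g,v\rangle$, where

$$a(v,h)=\int_\Omega\nabla v\cdot\nabla h+\int_{\Omega_+}\frac{\partial_\tau v\;\partial_\tau h}{\omega}. \tag{4.5}$$

Because $L^2$ is compactly embedded in $X^*$, this is a B-derivative for perturbations in $L^2$. The theorem also applies to $f=-\Delta u+\lambda(u-d)$ with $\lambda>0$ and $d\in BV(\Omega)$. This is the elliptically regularized total variation model for restoring an image $d$, which may have edges.

When there are no holes, the derivative splits into two independent parts. One is given by classical implicit differentiation, and the other by the formula of [16, Th. 3.2]. Let

$$X_+=\{v\in C:\nabla v=0\text{ a.e. on }\Omega_0\},\qquad T=\{v\in C:\nabla v=0\text{ a.e. on }\Omega_+\}.$$

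Then $X_+$ is a linear space and $T$ is a closed convex cone. Let $\psi_T$ be the convex indicator function of $T$.

**COROLLARY 4.3:** *Let $\mathbb R^2\setminus\Omega$ be connected and let $\ell$ be locally BV. Then $S'(\ell;g)=v_++v_0$, where $v_+\in X_+$ and $v_0\in T$ are determined by*

$$a(v_+,h)=\langle g,h\rangle\ \ (h\in X_+),\qquad 0\in-\Delta v_0-g+\partial\psi_T(v_0).$$

*The derivative is linear in $g$ if and only if $T=\{0\}$. This holds whenever $\ell$ is constant, and then $S:L^2\to X$ is Fréchet differentiable at $\ell$.*

Proof: The last assertion of Proposition 3.3 gives $C=X_++T$. The summands are orthogonal for $a$, so the minimization problem separates as stated. If $T=\{0\}$ the derivative is linear. If $0\ne v\in T$, then $S'(\ell;-\Delta v)=v$ while $-v\notin C$, so it is not linear.

Let $\ell$ equal the constant $b$, and suppose that $T\ne\{0\}$. By (3.6), $T$ contains a function $h\ne0$ with compact support in $\Omega$. For $s$ near $1$ the dilation $h_s(x)=h(x/s)$ lies in $X$, and (2.1) gives

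$$0\le J(h_s)=s\,j(h)-s^2b\int h-\int h_s\,\Delta u,$$

with equality at $s=1$. The last integral vanishes at $s=1$, because $\nabla h\cdot\nabla u=0$ a.e. Its derivative there is $-\int(x\cdot\nabla h)\Delta u$. This vanishes too, because $u\in H^2_{\rm loc}$ implies $\Delta u=0$ a.e. on $\Omega_0$.

The value and the derivative of $J(h_s)$ at its minimum $s=1$ now give $j(h)=b\int h$ and $j(h)=2b\int h$. Hence $j(h)=0$, a contradiction. This proves the corollary.

Our second application is to the control problem

$$\text{minimize}\quad\Phi(S(\ell))+\frac\nu2\|\ell\|_{L^2}^2\quad\text{over }\ell\in L^2(\Omega), \tag{4.6}$$

where $\Phi\in C^1(X)$ and $\nu>0$. Here optimality itself supplies hypothesis d. The derivation of the adjoint relations is Mignot's [13]; see also [4, 5].

**COROLLARY 4.4:** *Let $\ell$ be a local minimizer of (4.6), and let $u=S(\ell)$. Then $\ell\in H_0^1(\Omega)$, the map $S:L^2\to X$ is B-differentiable at $\ell$, and $\varphi=-\nu\ell$ satisfies the strong stationarity conditions*

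$$\varphi\in C,\qquad a(\varphi,v)\le\langle\Phi'(u),v\rangle\quad\text{for all }v\in C .$$

Proof: Since $S$ is nonexpansive, local minimality gives $\int\varphi g\le\|\Phi'(u)\|\,\|g\|_{X^*}$ for all $g\in L^2$. So $\varphi\in X$, and $\ell$ is locally BV. Theorem 4.2 now applies, and minimality gives

$$\langle g,\varphi\rangle\le\langle\Phi'(u),S'(\ell;g)\rangle \tag{4.7}$$

for $g\in L^2$. By continuity (4.7) holds for all $g\in X^*$.

Let $Y$ be the Hilbert space $\{v\in X:a(v,v)<\infty\}$ with inner product $a$, and let $\hat g\in Y$ represent the restriction of $g$ to $Y$. The elements $\hat g$ are dense in $Y$, and $S'(\ell;g)$ is the projection of $\hat g$ onto the closed cone $C$. By (4.7), $|\langle g,\varphi\rangle|\le c\|\hat g\|_Y$. The Riesz theorem then provides an element of $Y$ that has the same pairing as $\varphi$ with every $g$, so $\varphi\in Y$.

By density, $a(y,\varphi)\le\langle\Phi'(u),\operatorname{proj}_Cy\rangle$ for all $y\in Y$. Taking $y$ in the polar cone of $C$ shows that $\varphi\in C$. Taking $y\in C$ gives the remaining condition.

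**5. A counterexample.** In this section we show that hypothesis d cannot be weakened to membership in any $L^q$ with $q<\infty$, or in any $W^{s,1}$ with $s<1$. The solution in the example has thin rings in which the gradient is very small and slightly tilted. Each ring blocks a certain perturbation over one range of amplitudes $t$, but lets it through when $t$ is smaller.

**THEOREM 5.1:** *Let $\Omega$ be the disc of radius $3$. There are a load $\ell$, belonging to $L^q\cap W^{s,1}$ for all $1\le q<\infty$ and $0<s<1$, and a direction $g\in C_c^\infty(\Omega)$, such that $(S(\ell+tg)-S(\ell))/t$ has no weak limit in $X$ as $t\downarrow0$.*

Proof: *The solution.* We use polar coordinates $(r,\vartheta)$. Let $\gamma_0\ge0$ be continuous on $[0,3]$ and smooth except at $2$. We take it to be zero on $[0,\frac12]$, positive on $[1,3]\setminus\{2\}$, and equal to $|r-2|\log^2|r-2|$ near $2$. Then $1/\gamma_0$ is integrable on $[1,3]$.

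The indices $i$ and $k$ will range over the sufficiently large powers of $2$. Put

$$r_k=2+2^{-k},\qquad I_k=\{|r-r_k|\le2^{-k}/4\},\qquad\gamma_k(r)=\frac{4^{-k}}k+k^3\bigl(|r-r_k|-4^{-k}\bigr)_+ .$$

Let $\gamma=\min(\gamma_0,\gamma_k)$ on $I_k$, and $\gamma=\gamma_0$ outside these intervals. On $I_k$ the function $\gamma_0$ is comparable to $k^22^{-k}$, and $|\gamma_0'|\le ck^2$. Hence $\gamma_k<\gamma_0$ only on a subinterval of the middle half of $I_k$.

Fix $\zeta\in C_c^\infty(-\frac14,\frac14)$ equal to $1$ on $[-\frac18,\frac18]$, and define

$$D(r)=\sum_k8^{-k}\zeta\bigl(2^k(r-r_k)\bigr),\qquad u=-\int_r^3\gamma+D(r)\cos\vartheta .$$

We have $|D'|\le\gamma/2$ everywhere, so $|\nabla u|\ge\gamma/2$. For $r\ge\frac12$ let

$$z=\frac{e_r-\mu e_\vartheta}{\sqrt{1+\mu^2}},\qquad\mu=\frac{D\sin\vartheta}{r(\gamma+D'\cos\vartheta)},$$

with $\mu=0$ outside the intervals $I_k$. Extend $z$ smoothly to $r<\frac12$ with $|z|\le1$. Then $z\cdot\nabla u=|\nabla u|$. By (2.1), $u=S(\ell)$ for $\ell=-\operatorname{div}(\nabla u+z)$.

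*The load.* For $r>\frac12$, $r\ne2$, we compute

$$-\ell=\gamma'+\frac\gamma r+\Bigl(D''+\frac{D'}r-\frac D{r^2}\Bigr)\cos\vartheta+\frac1{r\sqrt{1+\mu^2}}-\frac{\mu\,\partial_r\mu+r^{-1}\partial_\vartheta\mu}{(1+\mu^2)^{3/2}} . \tag{5.1}$$

For each large integer $m$, let $A_m=\{\frac34\le2^m|r-2|<\frac32\}$. On the part of $A_m$ where $\gamma=\gamma_0$, differentiation gives $|\ell|\le cm^2$ and $|\nabla\ell|\le cm^22^m$.

The remaining part is present only when $m$ is one of the indices $k$. It consists of three annuli, on each of which $\gamma'$ is constant and $D=8^{-k}$. There

$$\mu\,\partial_r\mu=-\frac{\mu^2}r-\frac{D^2\gamma'}{\gamma^3}\,\frac{\sin^2\vartheta}{r^2}.$$

The functions $\gamma$, $D/\gamma$ and $D^2|\gamma'|/\gamma^3$ are monotone in $r$ on each annulus, and they are at most $1$, $k2^{-k}$ and $k^6$ respectively.

It follows that both the supremum and the total variation of $1_{A_m}\ell$ are at most $cm^6$. The field $\nabla u+z$ is continuous across $r=2$, so its divergence has no part concentrated there. Since $|A_m|\le c2^{-m}$, we get $\ell\in L^q$ for every finite $q$. Summing the interpolation inequality $\|\cdot\|_{W^{s,1}}\le c\|\cdot\|_{L^1}^{1-s}\|\cdot\|_{BV}^s$ over $m$ gives $\ell\in W^{s,1}$ for every $s<1$.

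*A sequence along which the quotients tend to zero.* Define $g_\rho\in X^*$ by

$$\langle g_\rho,v\rangle=-\int_0^{2\pi}v(\rho,\vartheta)\cos\vartheta\,d\vartheta .$$

For the moment take $g=g_2$, and let $v_t$ be the corresponding quotients. Let $\bar g_k$ be the average of $g_\rho$ over $|\rho-r_k|<4^{-k}$. The Cauchy–Schwarz inequality gives $\|\bar g_k-g\|_{X^*}\le c2^{-k/2}$.

In the ring $|r-r_k|<4^{-k}$ we have $\mu=k2^{-k}r^{-1}\sin\vartheta$. Estimate $|\nabla v|$ from below by the component of $\nabla v$ along $z$, and also by its component along the reflected unit vector $(e_r+\mu e_\vartheta)/\sqrt{1+\mu^2}$. In this ring we obtain

$$|\nabla v|-z\cdot\nabla v\ge c\,k2^{-k}\,(\sin\vartheta\;\partial_\vartheta v)_+ .$$

Integration over the ring, by parts in $\vartheta$, yields $J(v)\ge c\,k8^{-k}\langle\bar g_k,v\rangle$ for every $v\in X$.

Apply this to $u+tv_t$. We have $\langle\bar g_k,u\rangle=-\pi8^{-k}$, and $J(u+tv_t)\le ct^2$ by (2.3). Therefore

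$$\langle\bar g_k,v_t\rangle\le\frac{\pi8^{-k}}t+\frac{c\,t}{k8^{-k}} .$$

For $t=\sqrt k\,8^{-k}$ the right side tends to $0$. By (2.3), $v_t\to0$ along this sequence.

*A sequence along which they do not.* Let $Z_i=\{r:\gamma_i(r)\le4^{-i}\}$. This interval has length at most $4\cdot4^{-i}$, and on it $\gamma=\gamma_i$ and $D=8^{-i}$. Direct integration gives

$$\int_{Z_i}(8^i\gamma)^2\,dr\le\frac4{i^2},\qquad\int_{I_i\setminus Z_i}\frac{dr}{\gamma_i}\le\frac c{i^2}. \tag{5.2}$$

In particular, $1/\gamma$ is integrable on $[1,3]\setminus\bigcup Z_i$. Choose $\eta\in C_c^\infty(1,3)$ equal to $1$ on an interval containing $2$ and all the $I_i$, and put

$$h_k=-\eta(r)\cos\vartheta+\int_r^3\sum_{i\le k}8^i\gamma\,1_{Z_i}.$$

By (5.2) the $h_k$ are bounded in $X$, and $\langle g,h_k\rangle=\pi$. Over $Z_i$ with $i\le k$ we have $\nabla h_k=-8^i\nabla u$. Elsewhere $|\nabla h_k|\le c$, and $\nabla h_k=0$ for $r<1$.

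Let $t=8^{-k}$ and $0<\alpha\le1$. We estimate $Q_t(\alpha h_k)$ in three regions.

- Over $Z_i$ with $i\le k$, the gradient of $u+t\alpha h_k$ is a nonnegative multiple of $\nabla u$, so the contribution is zero.
- The indices $i>k$ satisfy $i\ge2k$. By (2.4), the corresponding $Z_i$ contribute at most $ct^{-1}\sum_{i\ge2k}4^{-i}\le c2^{-k}$.
- The rest of the disc contributes at most $c\alpha^2$, by (2.4) and the integrability of $1/\gamma$.

Since $v_t$ minimizes (2.2), it follows that

$$-\langle g,v_t\rangle\le c\alpha^2+c2^{-k}-\pi\alpha .$$

Fixing a small $\alpha$, we find that $\liminf\langle g,v_t\rangle>0$ along $t=8^{-k}$.

Thus $\langle g_2,v_t\rangle$ has no limit as $t\downarrow0$. Because $S$ is nonexpansive, this remains true when the direction $g_2$ is replaced by any element of $C_c^\infty(\Omega)$ sufficiently close to it in $X^*$. This proves Theorem 5.1.
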